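\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\qed}{\hfill $\blacksquare$}

\def\R{{\bf R}}
\def\T{{\rm T}}
\def\diag{{\rm diag}}

\title{A Short Proof of Polynomiality of the Interior-Point Arc-Search Method
for Convex Quadratic Programming with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite-horizon LQR design with saturating actuators leads to a convex quadratic program in $n$
variables with box constraints. For this problem, Yang proposed an interior-point algorithm that moves
along ellipses. He proved that its iterates stay near the central path and that each iteration multiplies
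the duality gap by at most $1-0.0185/\sqrt{n}$, which gives the complexity bound
$O(\sqrt{n}\log(1/\epsilon))$. We give a short, self-contained proof for the same algorithm, the same
neighborhoods, and the same step size. The move along the ellipse is treated as one Newton step, and the
theorem then follows from three applications of one elementary inequality. No estimate of the second
derivative or of its products with the first derivative is needed, and there is no quartic polynomial
and no continuity argument. The proof also improves the constant $0.0185$ to $0.085$.
\end{abstract}

\noindent
{\bf Keywords:} Arc-search, box constraints, convex quadratic programming, iteration complexity.

\section{Introduction}

A physical actuator has a limited range, and an LQR design that respects this range can in general no
longer be read off from a Riccati equation. For a discrete system and a finite horizon, one has to solve
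a convex quadratic program. Projected Newton methods \cite{bertsekas82} and interior-point methods
\cite{wright93} have long been used for this purpose. In model predictive control the program is solved
at every sampling time, so a guaranteed iteration count is valuable, and so is a proof of the guarantee
that is easy to check.

In \cite{yang13}, Yang eliminates the states, which leaves only box constraints, and solves the reduced
problem by the arc-search method of \cite{yang11}. This is a predictor-corrector method of
Mizuno--Todd--Ye type \cite{mty93} whose predictor follows an ellipse built from two derivatives. The main
result \cite[Theorem 5.2]{yang13} says that the predictor leads from a neighborhood of the central path
of radius $0.19$ into the one of radius $0.38$, that the corrector leads back, and that the duality gap
is multiplied by at most $1-0.0185/\sqrt{n}$. The bound $O(\sqrt{n}\log(1/\epsilon))$ follows
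\cite[Theorem 6.4]{yang13}. The result is reached after thirteen lemmas on the iteration. They expand the
complementarity products along the ellipse, estimate both derivatives and their four products, locate the
root of a quartic polynomial, and obtain positivity by continuity. Expansions of this kind remain the
starting point in later work on arc-search; see \cite[Section 3]{yang16} and \cite[Lemma 3.1]{yy26}.

In \cite{wb25,wcbd25}, explicit $O(\sqrt{n})$ iteration bounds are obtained for the same problem by
methods that move along straight lines. The closest is the predictor-corrector method of \cite{wcbd25}.
Its constant is better than the one obtained here, but it is a different algorithm, and its analysis
does not cover a step along an ellipse.

In this paper, we will prove Yang's theorem without the expansion. Both derivatives solve linear systems
with the same matrix. The whole displacement along the ellipse is therefore a single Newton step, whose
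right-hand side involves only the first derivative. One standard inequality for Newton steps is then
applied to the first derivative, to this displacement, and to the corrector. Stated in the $1$-norm,
it controls the duality gap and the distance to the central path together, and it gives positivity
directly. The proof consists of Lemma \ref{basic}, the properties (\ref{monotone}) and (\ref{product}) of the
Newton system, and Lemmas \ref{arc} and \ref{corrector}. It quotes no other result.

The ingredients have a history. Placing a second-order term in the right-hand side of one Newton system
is familiar from Mehrotra's method \cite{mehrotra92} and its analysis in \cite{spt07}. Newton steps
toward general targets are studied in \cite{jrtv96}, and Gondzio \cite{gondzio13} shows that a short-step
method for convex quadratic programming tolerates an error in the right-hand side. Our treatment of the
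corrector is a variant of the usual one \cite{mty93,wright97}. The contribution here is to apply this
point of view to the ellipse, where it replaces all the estimates specific to arc-search and loses nothing
in the constants.

Section 2 fixes the notation and proves the inequality. Sections 3 and 4 recall the problem and its
central path. Section 5 describes the algorithm and proves the main theorem, and Section 6 deduces the
complexity bound and convergence. Section 7 comments on implementation, and Section 8 concludes. Two
routine lemmas that the main theorem does not use are verified in the appendix.

\section{Some Notations and a Technical Lemma}

We keep the notation of \cite{yang13}. The vector of ones is $e$, a stacked column vector is written
$(y,z)$, and $p\circ\omega$ is the element-wise product. Quotients, square roots, and inequalities of
vectors are also element-wise. The Euclidean norm is $\|\cdot\|$ and the $1$-norm is $\|\cdot\|_1$.
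For $g\in\R^{2n}$, let $\Pi g=g-\frac{e^{\T}g}{2n}e$. Since $\Pi$ is an orthogonal projection,
\begin{equation}
\|\Pi g\|\le\|g\|\le\|g\|_1, \qquad\mbox{and also}\qquad |e^{\T}g|\le\|g\|_1 .
\label{norms}
\end{equation}

The following lemma is the standard scaling estimate of primal-dual methods \cite{ma89,wright97}. Its
second part is the ellipsoid argument of Dikin \cite{dikin67}.

\begin{lemma}
Let $p,\omega>0$ and $\Delta p^{\T}\Delta\omega\ge0$. Put
\[
r=\omega\circ\Delta p+p\circ\Delta\omega, \qquad
\rho=\Bigl\lVert\frac{r}{\sqrt{p\circ\omega}}\Bigr\rVert^2 .
\]
Then $\|\Delta p\circ\Delta\omega\|_1\le\rho/2$. If $\rho<\min_i p_i\omega_i$, then also
$p+\Delta p>0$ and $\omega+\Delta\omega>0$.
\label{basic}
\end{lemma}
\begin{proof}
Squaring the components of $r$ gives
\begin{equation}
\sum_i p_i\omega_i\left[\Bigl(\frac{\Delta p_i}{p_i}\Bigr)^2
+\Bigl(\frac{\Delta\omega_i}{\omega_i}\Bigr)^2\right]
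=\rho-2\Delta p^{\T}\Delta\omega\le\rho .
\label{squares}
\end{equation}
The $i$th term is at least $2|\Delta p_i\Delta\omega_i|$, which proves the first claim. If
$\rho<\min_i p_i\omega_i$, every bracket is less than $1$, so $|\Delta p_i|<p_i$ and
$|\Delta\omega_i|<\omega_i$.
\qed
\end{proof}

\section{From Constrained LQR to Convex QP with Box Constraints}

Consider the system ${\bf x}_{j+1}=A{\bf x}_j+B{\bf u}_j$ with given ${\bf x}_0$, the limits
$-e\le{\bf u}_j\le e$, and the cost
\[
\frac12{\bf x}_N^{\T}P{\bf x}_N+\frac12\sum_{j=0}^{N-1}
\left({\bf x}_j^{\T}Q{\bf x}_j+{\bf u}_j^{\T}R{\bf u}_j\right),
\]
where $P$, $Q$, and $R$ are positive definite. Collect the controls in
$x=({\bf u}_0,\ldots,{\bf u}_{N-1})\in\R^n$. The dynamics give
$({\bf x}_1,\ldots,{\bf x}_N)=F{\bf x}_0+Gx$ for constant matrices $F$ and $G$. Set
$W=\diag(Q,\ldots,Q,P)$, $H=G^{\T}WG+\diag(R,\ldots,R)$, and $c=G^{\T}WF{\bf x}_0$. Up to an additive
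constant in the cost, the design problem becomes
\begin{equation}
(QP)\qquad \min\ f(x)=\frac12x^{\T}Hx+c^{\T}x \quad\mbox{subject to}\quad -e\le x\le e .
\label{QP}
\end{equation}
From now on, $n\ge1$ and $c\in\R^n$ are arbitrary, and $H$ is any symmetric positive semidefinite matrix.

\section{Central Path and Its Neighborhoods}

Let $p=(y,z)\in\R^{2n}$ be the slacks of the upper and lower bounds, let
$\omega=(\lambda,\gamma)\in\R^{2n}$ be their multipliers, and write $v=(x,p,\omega)$. The feasible set
${\cal F}$ consists of the points with $p,\omega\ge0$ that satisfy
\begin{equation}
Hx+c+\lambda-\gamma=0,\qquad y=e-x,\qquad z=e+x .
\label{equalities}
\end{equation}
Those with $p,\omega>0$ form the strictly feasible set ${\cal F}^o$. The duality gap is measured by
\[
\mu=\frac{p^{\T}\omega}{2n},
\]
and the KKT points of (\ref{QP}) are the points of ${\cal F}$ with $\mu=0$. A superscript or argument
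attached to $v$ carries over to its components and to $\mu$.

The central path is the set of $v\in{\cal F}^o$ with $p\circ\omega=\mu e$. Since
$p\circ\omega-\mu e=\Pi(p\circ\omega)$, its usual neighborhood of radius $\theta\in(0,1)$ is
\[
{\cal N}_2(\theta)=\{v\in{\cal F}^o:\ \|\Pi(p\circ\omega)\|\le\theta\mu\}.
\]
Every point of ${\cal N}_2(\theta)$ satisfies
\begin{equation}
\min_i p_i\omega_i\ge(1-\theta)\mu .
\label{lower}
\end{equation}

\section{The Arc-search Algorithm for Convex QP with Box Constraints}

For $v\in{\cal F}^o$ and $r\in\R^{2n}$, the Newton step $d_v(r)=(\Delta x,\Delta p,\Delta\omega)$ is
the solution of the square linear system
\begin{equation}
H\Delta x+\Delta\lambda-\Delta\gamma=0,\quad \Delta y=-\Delta x,\quad \Delta z=\Delta x,\quad
\omega\circ\Delta p+p\circ\Delta\omega=r .
\label{newton}
\end{equation}
Any solution satisfies
\begin{equation}
\Delta p^{\T}\Delta\omega=\Delta x^{\T}(\Delta\gamma-\Delta\lambda)=\Delta x^{\T}H\Delta x\ge0,
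\label{monotone}
\end{equation}
so Lemma \ref{basic} applies to it. By (\ref{squares}), the only solution for $r=0$ is zero. Hence
$d_v(r)$ is well defined and linear in $r$. The point $v+d_v(r)$ satisfies (\ref{equalities}), and its
complementarity products are
\begin{equation}
(p+\Delta p)\circ(\omega+\Delta\omega)=p\circ\omega+r+\Delta p\circ\Delta\omega .
\label{product}
\end{equation}

In this notation, the two derivatives and the ellipse of \cite{yang13} are
\begin{equation}
\dot v=d_v(p\circ\omega),\qquad \ddot v=d_v(-2\dot p\circ\dot\omega),\qquad
v(\alpha)=v-\dot v\sin(\alpha)+\ddot v(1-\cos(\alpha)),
\label{ellipse}
\end{equation}
where $\alpha\in[0,\frac{\pi}{2}]$. We first examine the move along the ellipse.

\begin{lemma}
Let $v\in{\cal N}_2(0.19)$ and $s=\sin(\alpha)\le0.19/\sqrt{n}$. Then $v(\alpha)\in{\cal N}_2(0.38)$ and
\begin{equation}
|\mu(\alpha)-(1-s)\mu|\le\frac{0.045}{n}\,\mu .
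\label{gap}
\end{equation}
\label{arc}
\end{lemma}
\begin{proof}
By linearity, the move is one Newton step:
\begin{equation}
v(\alpha)=v+d_v(-s\,p\circ\omega-q),\qquad q=2(1-\cos(\alpha))\,\dot p\circ\dot\omega .
\label{key}
\end{equation}
Lemma \ref{basic}, applied to $\dot v$ with $\rho=p^{\T}\omega=2n\mu$, gives
$\|\dot p\circ\dot\omega\|_1\le n\mu$. Since $2ns^2\le0.27^2$ and $\cos(\alpha)\ge0.9$,
\[
\|q\|_1\le\frac{2ns^2}{1+\cos(\alpha)}\,\mu\le0.04\mu .
\]
Now let $(\Delta x,\Delta p,\Delta\omega)$ be the step in (\ref{key}). By the triangle inequality and
(\ref{lower}), its value of $\rho$ satisfies
\[
\sqrt{\rho}\le s\sqrt{2n\mu}+\frac{\|q\|}{\sqrt{0.81\mu}}\le(0.27+0.045)\sqrt{\mu},
\]
so $\rho\le0.1\mu<\min_i p_i\omega_i$. Lemma \ref{basic} gives $v(\alpha)\in{\cal F}^o$ and
$\|\Delta p\circ\Delta\omega\|_1\le0.05\mu$. With $g=\Delta p\circ\Delta\omega-q$, equation
(\ref{product}) reads
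\[
p(\alpha)\circ\omega(\alpha)=(1-s)\,p\circ\omega+g,\qquad \|g\|_1\le0.09\mu .
\]
Averaging the $2n$ components proves (\ref{gap}), and in particular
$\mu(\alpha)\ge(0.81-0.045)\mu>0.75\mu$. Applying $\Pi$ and using (\ref{norms}) gives
\[
\|\Pi(p(\alpha)\circ\omega(\alpha))\|\le0.19\mu+0.09\mu<0.38\cdot0.75\mu<0.38\mu(\alpha).
\]
Thus $v(\alpha)\in{\cal N}_2(0.38)$.
\qed
\end{proof}

The corrector is the Newton step that aims at equal complementarity products.

\begin{lemma}
Let $v\in{\cal N}_2(0.38)$ and $v^+=v+d_v(\mu e-p\circ\omega)$. Then $v^+\in{\cal N}_2(0.12)$ and
$\mu\le\mu^+\le(1+0.06/n)\mu$.
\label{corrector}
\end{lemma}
\begin{proof}
By (\ref{lower}), this step has $\rho\le(0.38\mu)^2/(0.62\mu)\le0.24\mu<\min_i p_i\omega_i$.
Lemma \ref{basic} and (\ref{product}) give $v^+\in{\cal F}^o$ and
\[
p^+\circ\omega^+=\mu e+\Delta p\circ\Delta\omega,\qquad \|\Delta p\circ\Delta\omega\|_1\le0.12\mu .
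\]
Averaging and using (\ref{monotone}) proves the bounds on $\mu^+$. Applying $\Pi$ gives
$\|\Pi(p^+\circ\omega^+)\|\le0.12\mu\le0.12\mu^+$.
\qed
\end{proof}

The two lemmas yield the main theorem, which is \cite[Theorem 5.2]{yang13} with a better constant.

\begin{theorem}
Let $\theta=0.19$, $v^k\in{\cal N}_2(\theta)$, and $\sin(\alpha)=\theta/\sqrt{n}$. Define $v(\alpha)$
by (\ref{ellipse}) with $v=v^k$, and let
\begin{equation}
v^{k+1}=v(\alpha)+d_{v(\alpha)}\bigl(\mu(\alpha)e-p(\alpha)\circ\omega(\alpha)\bigr).
\label{update}
\end{equation}
Then $v(\alpha)\in{\cal N}_2(2\theta)$, $v^{k+1}\in{\cal N}_2(\theta)$, and
\[
\mu^{k+1}\le\Bigl(1-\frac{0.085}{\sqrt{n}}\Bigr)\mu^k\le\Bigl(1-\frac{0.0185}{\sqrt{n}}\Bigr)\mu^k .
\]
\label{main}
\end{theorem}
\begin{proof}
Lemma \ref{arc} at $v^k$ and Lemma \ref{corrector} at $v(\alpha)$ give the two inclusions. Since
$1/n\le1/\sqrt{n}$, they also give
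\begin{equation}
\mu(\alpha)\le\Bigl(1-\frac{0.145}{\sqrt{n}}\Bigr)\mu^k,\qquad
\mu^{k+1}\le\Bigl(1+\frac{0.06}{\sqrt{n}}\Bigr)\mu(\alpha).
\label{factors}
\end{equation}
The product of the two factors is at most $1-0.085/\sqrt{n}$.
\qed
\end{proof}

\begin{remark}
The proof in \cite{yang13} writes our remainder $g$ as
\[
(1-\cos(\alpha))^2(\ddot p\circ\ddot\omega-\dot p\circ\dot\omega)
-\sin(\alpha)(1-\cos(\alpha))(\dot p\circ\ddot\omega+\ddot p\circ\dot\omega)
\]
and bounds the norm and the sum of each of the four products. This formula shows that $g=O(\alpha^3)$,
which is the reason for using an ellipse. Lemma \ref{arc} shows that the theorem does not depend on this
cancellation.
\end{remark}

\begin{remark}
The box was used only to obtain (\ref{monotone}) and the solvability of (\ref{newton}), and the
integrality of $n$ was not used. The theorem and its proof therefore hold for any monotone linear
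complementarity problem $\omega=Mp+b$, $p,\omega\ge0$, $p^{\T}\omega=0$ of dimension $\nu\ge2$, with
$n=\nu/2$.
\end{remark}

Repeating the step of Theorem \ref{main} gives Algorithm 5.1 of \cite{yang13}.

\begin{algorithm} {\bf (Yang's arc-search method)}
\\*
Data: $H$ positive semidefinite, $c$, $\theta=0.19$, and $v^0\in{\cal N}_2(\theta)$.
\newline
{\bf for} $k=0,1,2,\ldots$
\begin{itemize}
\item[] Step 1: At $v=v^k$, compute $\dot v$ and $\ddot v$ from (\ref{ellipse}).
\item[] Step 2: Move to $v(\alpha)$, where $\sin(\alpha)=\theta/\sqrt{n}$.
\item[] Step 3: Compute $v^{k+1}$ from (\ref{update}).
\end{itemize}
{\bf end (for)}
\label{algo}
\end{algorithm}

\section{Convergence Analysis}

For completeness, we also derive the statements on limit points in \cite[Theorems 6.1 and 6.2]{yang13}.
The argument is the standard one \cite{gy93,wright97}, which is also followed in \cite{yang13}. A KKT
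point $v^*$ is called strictly complementary if $p^*+\omega^*>0$.

\begin{lemma}
Let $v,\bar v\in{\cal F}$, and let $f^*$ be the optimal value of (\ref{QP}). Then
\[
\bar p^{\T}\omega+\bar\omega^{\T}p\le2n(\mu+\bar\mu),\qquad f(x)-f^*\le2n\mu .
\]
\label{duality}
\end{lemma}
\begin{proof}
The verification is in Appendix A.
\end{proof}

\begin{theorem}
The iterates of Algorithm \ref{algo} are bounded, and every limit point is a KKT point whose component
$x$ solves (\ref{QP}). If a strictly complementary KKT point exists, then every limit point is strictly
complementary.
\end{theorem}
\begin{proof}
By Theorem \ref{main}, $v^k\in{\cal N}_2(0.19)$ for all $k$, and $\mu^k$ decreases to zero.
Lemma \ref{duality} with $\bar v=v^0$ gives $(p^0)^{\T}\omega^k+(\omega^0)^{\T}p^k\le4n\mu^0$. As
$p^0,\omega^0>0$ and $x^k$ lies in the box, the iterates are bounded. A limit point belongs to
${\cal F}$ and has $\mu=0$, so it is a KKT point and $f(x)=f^*$.

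For any KKT point $v^*$, Lemma \ref{duality} and (\ref{lower}) give
\[
p_i^*\omega_i^k+\omega_i^*p_i^k\le2n\mu^k\le\frac{2n}{0.81}\,p_i^k\omega_i^k .
\]
Hence $p^k\ge\frac{0.81}{2n}p^*$ and $\omega^k\ge\frac{0.81}{2n}\omega^*$ for all $k$, which proves the
last claim.
\qed
\end{proof}

The complexity bound needs only Theorem \ref{main}.

\begin{theorem}
Let $0<\epsilon<\mu^0$. Algorithm \ref{algo} has $\mu^k\le\epsilon$ for all
$k\ge12\sqrt{n}\log(\mu^0/\epsilon)$. In particular, under the assumption $\mu^0\le1/\epsilon$ made in
\cite[Theorem 6.3]{yang13}, it needs $O(\sqrt{n}\log(1/\epsilon))$ iterations.
\label{complexity}
\end{theorem}
\begin{proof}
Theorem \ref{main} gives $\mu^k\le\mu^0\exp(-0.085k/\sqrt{n})$, and $12\cdot0.085>1$.
\qed
\end{proof}

\section{Implementation Issues}

\subsection{Initial point}

The hypothesis $v^0\in{\cal N}_2(0.19)$ can always be met by the explicit point of \cite{yang13}.

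\begin{lemma}
Let $\tau=4(1+\|c\|^2)$. The point given by $x^0=0$, $y^0=z^0=e$, $\lambda^0=\tau e-c/2$, and
$\gamma^0=\tau e+c/2$ belongs to ${\cal N}_2(0.19)$ and has $\mu^0=\tau$.
\label{initial}
\end{lemma}
\begin{proof}
The verification is in Appendix A.
\end{proof}

By Lemma \ref{duality} and Theorem \ref{complexity}, this start gives $f(x^k)-f^*\le\epsilon$ as soon
as $k\ge12\sqrt{n}\log\bigl(8n(1+\|c\|^2)/\epsilon\bigr)$.

\subsection{Step size}

Like the theorems of \cite{yang13}, ours concern the fixed step $\sin(\alpha)=\theta/\sqrt{n}$. Longer
steps, such as those proposed in \cite[Section 7]{yang13}, can be admitted with a safeguard. Accept a
trial angle if $v(\alpha)\in{\cal N}_2(0.38)$ and the first inequality of (\ref{factors}) holds, and take
the fixed step otherwise. Lemma \ref{corrector} applies in both cases, so all the conclusions above
remain valid.

\section{Conclusions}

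A step along the ellipse of the arc-search method is a Newton step with a slightly perturbed right-hand
side. With this observation, Yang's theorem for convex quadratic programming with box constraints follows
from the inequality (\ref{squares}), used once for the first derivative, once for the arc, and once for
the corrector. The algorithm is unchanged, and the guaranteed relative decrease of the duality gap is
more than four times the one stated in \cite{yang13}.

\section{Appendix A: Proofs of Technical Lemmas}

{\it Proof of Lemma \ref{duality}:}
\newline
The difference $v-\bar v$ satisfies the first three equations of (\ref{newton}). As in (\ref{monotone}),
this gives $(p-\bar p)^{\T}(\omega-\bar\omega)\ge0$, which is the first inequality. Let $x^*$ solve
(\ref{QP}), with slacks $p^*\ge0$. By convexity and (\ref{equalities}),
\[
f(x)-f(x^*)\le(Hx+c)^{\T}(x-x^*)=(\gamma-\lambda)^{\T}(x-x^*)=\omega^{\T}(p-p^*)\le2n\mu ,
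\]
which is the second.
\qed

\vspace{0.2in}
\noindent
{\it Proof of Lemma \ref{initial}:}
\newline
The equations (\ref{equalities}) hold by inspection. Since $\tau>0$ and $\tau\ge8\|c\|$, we have
$\omega^0>0$. Finally, $p^0\circ\omega^0=\tau e+\frac12(-c,c)$, so $\mu^0=\tau$ and
$\|\Pi(p^0\circ\omega^0)\|=\|c\|/\sqrt2\le\tau/8<0.19\mu^0$.
\qed

\end{document}
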